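# Incentive Margins for One-Round Elicitation of Continuous Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an agent can be made to lose by misreporting a continuous signal by $\varepsilon$, when the mechanism does not know the agents' beliefs. Each of $n$ agents submits, in one round, a signal in $[-1,1]^d$ and a prediction. Payments lie in $[0,1]$, and honesty must be an exact equilibrium. Signals are conditionally i.i.d. with densities bounded below. The honest prediction is a bi-Lipschitz function of the signal, with a known bound on its first $k$ derivatives. We show that the optimal worst-case loss has order $\min\{\varepsilon^2,n^k\varepsilon^d\}$ in two settings: agents with a common but arbitrary updating rule who report full posteriors, and Bayesian agents with a common prior who report moments or histograms. Thus, for a fixed population, no finite degree of smoothness relieves the curse of dimensionality. Smoothness does relieve it if the equilibrium may be approximate and the likelihoods are also smooth.

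## Introduction

A center that buys unverifiable measurements needs honesty to be better than lying by a definite amount. An agent may gain something from shading her report, and the payments must be scaled until her expected loss exceeds that gain. The loss per unit of maximal payment, which we call the *margin*, therefore determines the range of payments the center must be able to offer.

Radanovic and Faltings (2014) extended the Bayesian Truth Serum (BTS) of Prelec (2004) to real-valued signals. Their divergence-based BTS penalizes agents whose signals are close while their predictions are far apart. It requires a bound $\Theta$ on how fast beliefs change with the signal, and it works for any common updating rule that respects this bound and distinguishes signals. They observe that the margin deteriorates as $\Theta$ grows, but do not determine what margin is possible.

The question is most acute when a sensor measures $d$ quantities at once. A direct comparison reliably exposes a lie of size $\varepsilon$ only if a peer lands within distance about $\varepsilon$ of the report, an event of probability about $n\varepsilon^d$. In nonparametric statistics, smoothness is the remedy for this problem, since it makes distant observations informative. We determine how much of this remedy is compatible with incentives.

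**Contributions.** Consider one-round mechanisms with payments in $[0,1]$, likelihoods bounded below, and bi-Lipschitz predictions with $k$ derivatives bounded by $\Theta$.

- We give a strictly incentive-compatible mechanism with margin of order at least $\min\{\varepsilon^2,n^k(\varepsilon/\Theta)^d\}$ (Theorem 1).
- Our main result is that, for fixed $\Theta$, no incentive-compatible mechanism does better, for any $n$ and $\varepsilon$ (Theorem 2). This holds for full posteriors under arbitrary common updating, and for moments or histograms under Bayesian updating. Payments need only be measurable.
- For $k=1$ and full posteriors under arbitrary common updating, the dependence on $\Theta$ is also optimal (Proposition 2).
- With smooth likelihoods, two agents can attain a loss of order $\varepsilon^{2+2d/k}$ if lies smaller than $\varepsilon$ may be slightly profitable (Proposition 3). For $d\ge3$ and large $k$, this is polynomially larger than $\varepsilon^d$.

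Theorem 2 does not cover exactly Bayesian agents who report full posteriors. Their reports satisfy additional identities, which a mechanism may test.

## Related Work

The closest work is (Radanovic and Faltings 2014), whose combination of a prediction score and an inconsistency penalty we retain. Its impossibility result concerns heterogeneous priors, whereas all our agents share one model. Arbitrary common updating was considered in (Radanovic and Faltings 2013). Kong and Schoenebeck (2016) found the discrete divergence-based mechanism independently and studied its other equilibria.

Peer prediction (Miller, Resnick, and Zeckhauser 2005) handles continuous signals when the prior is known. Jurca and Faltings (2006) minimize the payments needed for a prescribed margin, with a known prior and finitely many signals.

Later work on continuous signals includes mechanisms for Gaussian models (Kong et al. 2020; Song et al. 2026), peer neighborhood mechanisms (Richardson and Faltings 2024), and the study of coarse reports (Frongillo, Kash, and Monroe 2025). We know of no earlier determination of the optimal margin over a smoothness class of beliefs.

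The prior-free mechanisms of Zhang and Chen (2014) and Schoenebeck and Yu (2023) show one agent's report to another. They use more than one round, so our impossibility results do not apply to them.

Several of our tools are standard. Local polynomials and bump perturbations come from nonparametric regression (Stone 1982). First-order conditions are a classical way to restrict truthful payments (Holmström 1979), and smoothing a mechanism by random perturbation is used, for example, by Wang, Xu, and Zhang (2026). Balseiro, Besbes, and Castro (2021) quantify the gains from approximate incentive compatibility in selling problems.

## The Setting

Our setting consists of the following elements.

- There are $n\ge2$ risk-neutral agents, with signals in $\Sigma=[-1,1]^d$.
- A *model* consists of a finite set of states $T$, densities $p(z|T)$ on $\Sigma$, and a common updating rule $s\mapsto Pr(\cdot|s)$. An agent with signal $s$ believes that the state has law $Pr(\cdot|s)$ and that, given $T$, her peers' signals are independent with density $p(\cdot|T)$. The model is *Bayesian* if the rule follows from a common prior by Bayes' formula.
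- A *format* is a Borel map $\varphi$ from $\Sigma$ to the closed unit ball of a separable Hilbert space. Agents simultaneously submit an *information report* $x_i\in\Sigma$ and a *prediction report* $\mathbf y_i$ in that ball. The honest report is $(s,f(s))$, where $f(s)=\mathbb E[\varphi(S_j)\mid S_i=s]$.
- In the *full format*, $\varphi(z)$ is the indicator of $\{u:u\ge z\}$ in $L^2$ of the uniform distribution on $\Sigma$. Then $f(s)$ is the posterior distribution function.
- In a *summary format*, $\varphi$ is finite-dimensional and agrees with a polynomial on some ball, and $v\mapsto\int_\Sigma\varphi(z)\langle z,v\rangle dz$ is injective. Examples are the rescaled moments up to a fixed order, and histograms on a grid with at least two cells per axis.
- For an integer $k\ge1$ and $\Theta\ge1$, the class $\mathcal M_k(\Theta)$ contains the models in which $f$ is $C^k$ and
$$p(z|T)\ge2^{-d-1},\qquad \|\nabla^lf\|\le\Theta\ \ (1\le l\le k),\qquad \|f(x)-f(x')\|\ge\lambda|x-x'|.$$
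The last condition quantifies stochastic relevance. We fix any $\lambda\in(0,\lambda_0]$, where $\lambda_0=\lambda_0(d,\varphi)>0$ is defined in the next section.

A *mechanism* pays each agent a Borel function of all reports, with values in $[0,1]$. A randomized mechanism is represented by its expected payments. The *loss* of a report is the expected payment for honesty minus that for the report, when the peers are honest.

A mechanism is *incentive-compatible* on a class of models if no loss is negative. Its *margin* at $\varepsilon\in(0,1]$ is the infimum of the loss over the models, agents, signals $s$, and reports $(x,\mathbf y)$ with $|x-s|\ge\varepsilon$.

The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $d,k,\varphi,\lambda$, unless stated otherwise. We write $B(x,r)$ for an open ball and $e_1$ for the first coordinate vector.

## Background

The quadratic score $-\|\mathbf y-\varphi(x_j)\|^2$ is strictly proper (Gneiting and Raftery 2007): reporting $\mathbf y$ instead of $f(s)$ loses exactly $\|\mathbf y-f(s)\|^2$. A center that knows $f$ can apply this score to $f(x_i)$ and obtain a margin of order $\varepsilon^2$. This is our benchmark.

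All our examples come from one family. Let $\sigma=1/(4d+4)$ and $N\in\{d,d+1\}$, and let $\psi,\mu:\Sigma\to[-2,2]^N$ satisfy $\int\psi=0$. The *linear model* $(\psi,\mu)$ has states $T\in\{\pm1\}^N$ and
$$p(z|T)=2^{-d}(1+\sigma\langle T,\psi(z)\rangle),\qquad Pr(T|s)=2^{-N}(1+\sigma\langle T,\mu(s)\rangle).$$
It is Bayesian, with the uniform prior, when $\psi=\mu$. Summing over $T$ gives
$$f(s)=\bar\varphi+\sigma^2M_\psi\mu(s),\qquad \bar\varphi=2^{-d}\!\int\varphi,\qquad M_\psi v=2^{-d}\!\int\varphi(z)\langle\psi(z),v\rangle dz.\tag{1}$$

Put $\psi_0(z)=z$ and $\psi_1(z)=(z,\langle z,e_1\rangle^2-\frac13)$. Both $M_{\psi_0}$ and $M_{\psi_1}$ have norm at most $1$. In the full format both are injective, since a signed measure is determined by its distribution function. Let $\lambda_0$ be $\sigma^2/2$ times the least singular value of $M_{\psi_1}$ in the full format, and of $M_{\psi_0}$ in a summary format.

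By (1), a linear model belongs to $\mathcal M_k(\Theta)$ if $M_\psi=M_{\psi_0}$ (or $\psi=\psi_1$ in the full format) and $\mu$ is $C^k$ with
$$\|\nabla^l\mu\|\le4\Theta\ \ (1\le l\le k),\qquad|\mu(x)-\mu(x')|\ge|x-x'|/2.\tag{2}$$

The usual monotonicity argument shows that the benchmark cannot be exceeded.

**Proposition 1.** *On the single Bayesian model $(\psi_0,\psi_0)$, every mechanism has margin at most $\varepsilon^2$.*

*Proof.* Let $u_T(t)\in[0,1]$ be the expected payment in state $T$ for the report $(te_1,f(te_1))$. An agent with signal $se_1$ values this report at $\bar u(t)+\sigma s\,v(t)$, where $\bar u=2^{-d}\sum_Tu_T$ and $v=2^{-d}\sum_T\langle T,e_1\rangle u_T\in[-\frac12,\frac12]$.

The losses of types $t$ and $t+\varepsilon$ from imitating each other sum to $\sigma\varepsilon(v(t+\varepsilon)-v(t))$. Over $\lfloor2/\varepsilon\rfloor\ge1/\varepsilon$ consecutive steps, these sums total at most $\sigma\varepsilon$. Hence some loss is at most $\varepsilon^2$. $\square$

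We also use Kergin interpolation (Kergin 1980; Micchelli and Milman 1980). For $p_0,\dots,p_N\in\mathbb R^d$ and $u\in C^N(\mathbb R^d)$, the polynomial
$$\sum_{i=0}^N\int_{w\ge0,\ w_1+\dots+w_i\le1}\nabla^iu\Big(p_0+\sum_{l=1}^iw_l(p_l-p_0)\Big)[z-p_0,\dots,z-p_{i-1}]\,dw$$
has degree at most $N$ and agrees with $u$ at every $p_j$. For nodes in a fixed ball, its coefficients are bounded by a constant times $\|u\|_{C^N}$, however close the nodes are to each other.

## Interpolation-based Bayesian Truth Serum

The divergence-based BTS compares an agent's prediction with that of one peer. We compare it with every prediction that can be interpolated from the peers' reports.

**Interpolation-based BTS.** The mechanism proceeds as follows.

1. Each agent $i$ submits $(x_i,\mathbf y_i)$.
2. Real weights $(c_j)_{j\ne i}$ have *order* $l\in\{1,\dots,k\}$ if $\sum_jc_jP(x_j)=P(x_i)$ for all polynomials $P$ of degree less than $l$. Their *width* is $W=\sum_j|c_j||x_j-x_i|^l$. Agent $i$ is *flagged* if, for some order and some weights of that order,
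$$\Big\|\mathbf y_i-\sum_jc_j\mathbf y_j\Big\|>\Theta W.$$
3. With $j$ any fixed peer, agent $i$ receives
$$1+\tfrac15\Big(\underbrace{-\mathbb 1_{i\text{ is flagged}}}_{\text{information score}}\ \underbrace{-\ \|\mathbf y_i-\varphi(x_j)\|^2}_{\text{prediction score}}\Big).$$

Payments lie in $[0,1]$. The flagged profiles form a countable union of closed sets, obtained by bounding the weights from above and the slack from below, so payments are Borel.

**Theorem 1.** *In either type of format and for every $n\ge2$, the interpolation-based BTS is strictly incentive-compatible on $\mathcal M_k(\Theta)$. Its margin is $\gtrsim\min\{\varepsilon^2,n^k(\varepsilon/\Theta)^d\}$ for all $\varepsilon\in(0,1]$.*

*Proof.* For weights of order $l$ at a point $x$, Taylor's theorem gives $\|f(x)-\sum_jc_jf(x_j)\|\le\Theta W$. So an honest agent with honest peers is never flagged. An agent with signal $s$ who reports $(x,\mathbf y)$ therefore loses
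$$\tfrac15\big(\|\mathbf y-f(s)\|^2+Pr(\text{flagged})\big)\ge0.$$

Suppose that $|x-s|\ge\varepsilon$. If $\|\mathbf y-f(s)\|\ge\lambda\varepsilon/2$, the loss is $\gtrsim\varepsilon^2$. Otherwise $\|\mathbf y-f(x)\|\ge\lambda\varepsilon/2$, and the agent is flagged whenever some weights have width less than $W_0=\lambda\varepsilon/(4\Theta)$. We show that in every state this has probability $\gtrsim\min\{1,n^kW_0^d\}$.

Let $N$ be the dimension of the space of polynomials of degree less than $k$. If $n\le N+1$, put weight $1$ on a single peer, with order $1$. That peer is within distance $W_0$ of $x$ with probability $\gtrsim W_0^d$, which suffices.

If $n>N+1$, let $\delta=n^{-1/d}$ and take a cube in $\Sigma$ of side $\delta$ with a corner at $x$. In the unit cube, fix $N$ small balls around a unisolvent set of points. Any choice of one point per ball then has Lagrange polynomials $L_1,\dots,L_N$ with uniformly bounded coefficients. Scale these balls into our cube.

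Suppose that each ball contains a peer, and that another peer $z$ in the cube is within $r\delta$ of $x$, where $r\le1$. Give $z$ weight $1$ and the others weights $L_j(x)-L_j(z)=O(r)$. These weights have order $k$ and width $O(r\delta^k)$. This is less than $W_0$ for $r=\min\{1,cW_0\delta^{-k}\}$ with a small constant $c$.

Divide the peers into $N+1$ groups of size $\gtrsim n$, one for each target. Given the state, the groups are independent. The first $N$ groups each hit their ball with probability $\gtrsim1$. The last hits its target with probability $\gtrsim r^d\gtrsim\min\{1,n^kW_0^d\}$.

This proves the margin bound, and hence strictness for $x\ne s$. For $x=s$, strictness follows from the prediction score. $\square$

For comparison, apply the continuous BTS of Radanovic and Faltings (2014) to the model $(\psi_0,\psi_0)$ with $d=1$. Use squared distance as the divergence and any parameter allowed by their Proposition 2. A lie of size $\varepsilon$ with an honest prediction is penalized only if their random interval length $\delta\in(0,1)$ satisfies $(\varepsilon+\delta/2)^2>\delta$, which forces $\delta<4\varepsilon^2$. The peer must also fall in the interval, so the loss is $O(\varepsilon^4)$. Theorem 1 gives order $\varepsilon^2$.

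### The Role of the Parameter

For $k=1$ and the full format, a comparison of two models shows that the dependence on $\Theta$ is unavoidable.

**Proposition 2.** *In the full format, the optimal margin of an incentive-compatible mechanism on $\mathcal M_1(\Theta)$ has order $\min\{\varepsilon^2,n(\varepsilon/\Theta)^d\}$, uniformly in $n$, $\varepsilon$ and $\Theta$.*

*Proof.* By Theorem 1 and Proposition 1, it remains to bound the margin by $O(n(\varepsilon/\Theta)^d)$. Let $s_\pm=\pm\varepsilon e_1/2$. Let $b_0$ be a smooth $[0,1]$-valued function supported in $B(0,1)$, with $b_0(0)=1$ and $|\nabla b_0|\le2$. Define
$$\mu_\pm(z)=(z,0)+b_0\big(\Theta(z-s_\pm)/\varepsilon\big)\,(-s_\pm,\varepsilon).$$
The linear map $(v,w)\mapsto v+ws_\pm/\varepsilon$ has norm at most $2$ and sends $\mu_\pm(z)$ to $z$. Hence (2) holds, and both models $(\psi_1,\mu_\pm)$ belong to the class.

Since $\mu_+(s_+)=\mu_-(s_-)$, the types $s_+$ and $s_-$ in their respective models have the same prediction and the same belief about the peers' signals. The peers' reports coincide in the two models unless some peer is within $\varepsilon/\Theta$ of $s_+$ or $s_-$. So the losses of the two types from making each other's report sum to $O(n(\varepsilon/\Theta)^d)$. $\square$

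## Optimality of the Margin

Our information score punishes only those reports that are provably inconsistent. A general mechanism can also use statistical evidence, punishing honest agents sometimes and liars more often. We now show that this does not improve the order of the margin.

**Theorem 2.** *Let $d,k\ge1$, $n\ge2$ and $\Theta\ge1$. Suppose that a mechanism is incentive-compatible either*

*(a) on $\mathcal M_k(\Theta)$, in the full format, or*

*(b) on the Bayesian models in $\mathcal M_k(\Theta)$, in a summary format.*

*Then its margin on that class is $\lesssim\min\{\varepsilon^2,n^k\varepsilon^d\}$ for every $\varepsilon\in(0,1]$.*

Combining this with Theorem 1 gives the following.

**Corollary 1.** *In settings (a) and (b), with $\Theta$ fixed, the optimal margin has order $\min\{\varepsilon^2,n^k\varepsilon^d\}$. For fixed $n$, this is $\varepsilon^{\max\{2,d\}}$ for every $k$. For $d\ge3$, a margin of order $\varepsilon^2$ requires, and is attained with, on the order of $\varepsilon^{-(d-2)/k}$ agents.*

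The proof holds an agent's prediction fixed and varies the signal that produces it. The next lemma isolates this situation. In it, $g$ perturbs the prediction map, and $g(x_s)=s$ says that $s$ is the honest information report.

**Lemma 1.** *For $d\ge2$, $k\ge1$ and $L\ge0$ there is $C_0\ge1$ with the following property. Let $\mathcal G$ be the set of $C^k$ functions supported in $B(0,8)$ that are orthogonal to all polynomials of degree at most $L$ and have derivatives of orders $0,\dots,k$ bounded by $C_0$. Let $\theta\in(0,1]$ and $x_t=\theta te_1$. Let $\nu$ be a measure on $(\mathbb R^d)^m$ of mass at most $C_1$ such that, for all $j\ge1$ and Borel $F\ge0$,*
$$\int\sum_{i_1,\dots,i_j\text{ distinct}}F(z_{i_1},\dots,z_{i_j})\,d\nu\le C_1^{j+1}\int_{(\mathbb R^d)^j}F.\tag{3}$$
*Let $\tau:[-2,2]\times(\mathbb R^d)^m\times\mathbb R^m\to[0,1]$ be Borel. Write $g(\mathbf z)=(g(z_1),\dots,g(z_m))$ and $U(t,g)=\int\tau(t,\mathbf z,g(\mathbf z))\,d\nu$. Suppose that*
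$$U(s,g)\ge U(t,g)\quad\text{whenever }s,t\in[-2,2],\ g\in\mathcal G,\ g(x_s)=s.\tag{4}$$
*Then for every $\eta\in(0,\frac12]$ there are $s\in[-\frac12,\frac12]$ and $g\in\mathcal G$ with $g(x_s)=s$ and*
$$U(s,g)-U(s+\eta,g)\le C\eta^d,$$
*where $C$ depends only on $d,k,L,C_1$.*

*Proof of Theorem 2.* Proposition 1 gives the bound $\varepsilon^2$, which also settles $d=1$. Let $d\ge2$.

In case (b), choose a ball $B(z_*,8\delta_0)\subset\Sigma$ on which $\varphi$ is a polynomial, and let $L$ bound its degree. In case (a), take any ball of this form and $L=0$. Put $\delta=\delta_0n^{-1/d}$ and $a=1/(2C_0)$. For $g\in\mathcal G$ let
$$\mu_g(z)=z-a\delta^kg(\zeta)e_1,\qquad\zeta=(z-z_*)/\delta.$$
Use the models $(\psi_0,\mu_g)$ in case (a), and the Bayesian models $(\mu_g,\mu_g)$ in case (b). The perturbation has derivatives of orders $0,\dots,k$ bounded by $\frac12$, so (2) holds. In case (b), orthogonality gives $\int\mu_g=0$ and $M_{\mu_g}=M_{\psi_0}$. Thus all these models are in the required class, and $f=\bar\varphi+\sigma^2M_{\psi_0}\mu_g$.

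Identify $t\in[-2,2]$ with the signal $z_*+a\delta^kte_1$. Its $\zeta$-coordinate is $x_t$, with $\theta=a\delta^{k-1}$. If $g(x_s)=s$, then $\mu_g$ maps signal $s$ to $z_*$. The agent then has a belief $Pr_*$ about the state and a prediction $\mathbf y_*$ that depend on neither $s$ nor $g$.

Let $\bar p(z|T)=2^{-d}(1+\sigma\langle T,z\rangle)+\mathbb 1_{B(z_*,8\delta)}(z)$ on $\Sigma$. This function dominates the likelihood in each of our models. It is at most $2$ and has mass $1+O(1/n)$. Let $\nu$ be $\sum_TPr_*(T)\,\bar p(\cdot|T)^{\otimes(n-1)}$, expressed in $\zeta$-coordinates. Since $n\delta^d\le1$, its mass is bounded and (3) holds with $C_1$ independent of $n$.

Each peer's honest report and likelihood depend on $g$ only through the value $g(\zeta_j)$. Define $\tau$ as the payment for reporting $(t,\mathbf y_*)$, multiplied by the density of the peers' signals relative to $\nu$ under $Pr_*$. This is a Borel function of $t$, the $\zeta_j$ and the values $g(\zeta_j)$. Set it to zero for values that give invalid reports or a density outside $[0,1]$. Such values never arise from $g\in\mathcal G$.

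When $g(x_s)=s$, the quantity $U(t,g)$ is the expected payment of type $s$ for reporting $(t,\mathbf y_*)$. So incentive compatibility gives (4). A lie of size $\varepsilon$ corresponds to $\eta=\varepsilon/(a\delta^k)$, and $\eta^d$ has order $n^k\varepsilon^d$. If $\eta\le\frac12$, Lemma 1 gives the bound. Otherwise the bound is trivial. $\square$

### Proof of Lemma 1

We average the payment over a random $g$. The first-order condition for honesty continues to hold when a narrow bump of any sufficiently small height is added to $g$. Differentiating this condition in the height cancels the first $d$ Taylor terms of the loss, except when a peer is close enough to see the bump.

Constants in this proof depend only on $d,k,L,C_1$.

**Step 1: a random perturbation.** Let $K=\max\{k,d+2\}$ and $D=2K+3$. Fix a smooth function $b$, compactly supported in $B(0,5)$, that equals $1$ for $|z|\le4$ and is orthogonal to all polynomials of degree at most $D+L$. It is obtained from an ordinary cutoff by correcting finitely many moments in the annulus $4<|z|<5$.

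A *cell* is a pair $(\rho,o)$ with $\rho\in\{1,\frac12,\frac14,\dots\}$, $o\in\rho\mathbb Ze_1$ and $|o|\le3$. An *array* $P$ assigns to each cell a polynomial $P_{\rho,o}$ of degree at most $D$. We measure polynomials by the Euclidean norm of their coefficients. For a bounded array, put
$$G_P(z)=\sum_{(\rho,o)}\rho^{K+1}(bP_{\rho,o})\Big(\frac{z-o}\rho\Big),\qquad h_P(s)=s-G_P(x_s),\qquad g_{s,P}=G_P+h_P(s)\,b.$$
Then $g_{s,P}(x_s)=s$ for $|s|\le4$.

Draw the polynomials $P_{\rho,o}$ independently from a fixed smooth density supported in the unit ball. Boundedly many cells of each size overlap at any point, so $\|G_P\|_{C^K}\lesssim1$. Choose $C_0$ to exceed by $1$ the resulting bound on the derivatives of $g_{s,P}$ for $|s|\le4$. By the moment conditions on $b$, we have $g_{s,P}\in\mathcal G$.

**Step 2: adding a narrow bump.** Let $\rho_*$ be the dyadic number in $[\eta,2\eta)$. For each cell $(\rho_*,o)$, let $\chi_o(z)=b((z-o)/\rho_*)$. Take smooth functions $\omega_o\ge0$ that sum to $1$ on $[-2,2]$, satisfy $|\omega_o'|\lesssim1/\eta$, and vanish at $s$ unless $|x_s-o|<\rho_*$. Fix a smooth probability density $\kappa$ supported in $[-\frac12,\frac12]$. For $|\alpha|,|\xi|\le\eta$, define
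$$g^{\alpha,o}_{s,P}=g_{s-\alpha,P}+\big(h_P(s)-h_P(s-\alpha)\big)\chi_o,$$
$$\Psi(\alpha,\xi)=\sum_o\int\kappa(s-\alpha)\,\omega_o(s)\,\mathbb E_P\,U(s+\xi,g^{\alpha,o}_{s,P})\,ds.$$

Where $\omega_o(s)\ne0$, we have $\chi_o(x_s)=1$ and hence $g^{\alpha,o}_{s,P}(x_s)=s$. Moreover, $g^{\alpha,o}_{s,P}\in\mathcal G$ when $|\alpha|$ is below a positive threshold depending on $\eta$. For these $\alpha$, condition (4) gives
$$\Psi(\alpha,\xi)\le\Psi(\alpha,0).\tag{5}$$
The difference $\Psi(0,0)-\Psi(0,\eta)$ is an average of the losses in the lemma. It suffices to bound it by $O(\eta^d)$.

Substituting $t=s+\xi$ gives $\Psi=\int_{-2}^2\int\Psi_{t,\mathbf z}\,d\nu\,dt$, where
$$\Psi_{t,\mathbf z}(\alpha,\xi)=\kappa(t-\xi-\alpha)\sum_o\omega_o(t-\xi)E_o(\alpha,\xi),\qquad E_o(\alpha,\xi)=\mathbb E_P\,\tau\big(t,\mathbf z,g^{\alpha,o}_{t-\xi,P}(\mathbf z)\big).$$
For a given $t$, at most four values of $o$ contribute. For each of them, $\chi_o(x_t)=1$ and $\chi_o$ is supported in $B(x_t,14\eta)$. We consider only these $o$ below.

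**Step 3: interpolation.** Fix $t$ and $\mathbf z$. Add to the points $z_j$ another $D+1$ auxiliary points, independent and uniform in $B(x_t,1)$. They serve only to state bounds. Let $u_1,\dots,u_{D+1}$ be the offsets from $x_t$ of the $D+1$ nearest points, in increasing order of $r_j=|u_j|$, and put $r=r_{D+1}\le1$. By (3), the joint measure of these offsets has density $\lesssim1$. We discard the null set on which $u_1$ and $u_2$ are linearly dependent.

Call the configuration *near* if $r_1<14\eta$, and *far* otherwise. Put $\beta=1/(2d+2)$, $\gamma=\beta/D$, and
$$Y=\prod_{j=2}^D\frac r{r_j},\qquad Z=\frac{Y^{1-\gamma}}{r^{K+1}\sin^\beta(u_1,u_2)},\qquad\tilde Z=\frac Y{r^{K+1}},$$
where $\sin(u_1,u_2)$ is the sine of the angle between the two vectors. All three quantities are at least $1$.

We construct arrays $Q$ and $R=R_o$, each with a single nonzero cell, such that
$$G_Q(x_t)=G_R(x_t)=1,\qquad G_Q(\mathbf z)=0,\qquad G_R(\mathbf z)=\chi_o(\mathbf z),\tag{6}$$
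$$\|Q\|\lesssim Z/r_1,\qquad\text{and}\qquad\|R\|\lesssim\tilde Z/\eta\ \text{ in near configurations}.\tag{7}$$
There is always a *trivial choice* of $R$ satisfying (6), with $G_R=\chi_o$ and $\|R\|=\rho_*^{-K-1}$.

Take a cell $(\rho,o')$ with $r/12<\rho\le r/6$ and $|o'-x_t|\le\rho$. Its cutoff equals $1$ on $B(x_t,r/4)$ and vanishes outside $B(x_t,r)$. In particular, it vanishes at all points but the nearest $D$. Use the coordinate $v=(z-x_t)/r$, and put $v_j=u_j/r$. This cutoff times a polynomial in $v$ of degree at most $D$ is represented by an array whose norm is $\lesssim r^{-K-1}$ times that of the polynomial.

*Construction of $Q$.* The affine function $\ell_j(v)=1-\langle v,v_j\rangle/|v_j|^2$ equals $1$ at $0$, vanishes at $v_j$, and has norm $\lesssim r/r_j$. So we may use $\ell_1\cdots\ell_D$.

The line through $v_1$ and $v_2$ is at distance at least $|v_1|\sin(u_1,u_2)/2$ from $0$. We may therefore also replace $\ell_1\ell_2$ by a single affine function of norm $\lesssim r/(r_1\sin(u_1,u_2))$. The better of the two choices gives
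$$\|Q\|\lesssim r^{-K-1}\frac r{r_1}\,Y\min\Big\{1,\frac{r_2}{r\sin(u_1,u_2)}\Big\}\le\frac Z{r_1}.$$
Here we used $\min\{1,w\}\le w^\beta$ and $Y\le(r/r_2)^D$.

*Construction of $R$ in a near configuration.* If $r<56\eta$, the trivial choice satisfies (7). Otherwise the cutoff equals $1$ on the support of $\chi_o$. It then suffices to find a polynomial that agrees with $\chi_o$ at $x_t$ and at the nearest $D$ points.

Let $J=\{j\le D:r_j\ge28\eta\}$ and $F=\prod_{j\in J}\ell_j$. On $B(x_t,14\eta)$, each factor lies in $[\frac12,\frac32]$. So $\chi_o/F$, extended by zero, has bounded $C^D$ norm in the coordinate $(z-x_t)/\eta$. Take its Kergin interpolant at $x_t$ and the $D-|J|$ remaining points. This has degree at most $D-|J|$, and norm $\lesssim(r/\eta)^{D-|J|}$ in the coordinate $v$.

Multiplying the interpolant by $F$ gives the required polynomial. Since $1\notin J$, and $r/\eta\le28r/r_j$ for $j\notin J$, its norm is $\lesssim Y/\eta$. This proves (7).

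**Step 4: derivatives.** Take any single-cell arrays satisfying (6), and numbers $q\ge1+\|Q\|$ and $\tilde q\ge1+\max_o\|R_o\|$. Define
$$\tilde P=P+\big(h_P(t-\xi)-h_P(t-\xi-\alpha)\big)R+\big(h_P(t)-h_P(t-\xi)\big)Q.$$
By (6), $h_{\tilde P}(t)=h_P(t-\xi-\alpha)$, and therefore
$$g_{t,\tilde P}(\mathbf z)=g^{\alpha,o}_{t-\xi,P}(\mathbf z).$$
Thus varying $\alpha$ and $\xi$ amounts to changing the law of the array, with the integrand held fixed.

Condition on all cells except the at most two used by $Q$ and $R$. The remaining coefficients $w$ have a fixed, smooth, compactly supported density $\pi$. On them, $P\mapsto\tilde P$ is an affine map $X=X(\alpha,\xi)$. The conditional version of $E_o$ has the form
$$\int H(Xw)\pi(w)\,dw=\int H(w)\,\pi(X^{-1}w)\,|\det X|^{-1}dw,$$
where $H$ takes values in $[0,1]$ and does not depend on $\alpha$ or $\xi$. For $\|X-\mathrm{Id}\|\le\frac12$, the right side is smooth in $X$, with derivative bounds independent of $H$.

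Since $\|h_P\|_{C^K[-4,4]}\lesssim1$, we have $\|X-\mathrm{Id}\|\lesssim|\alpha|\tilde q+|\xi|q$. Among the derivatives of $X$ of orders $1$ to $d+1$, those involving $\alpha$ are $O(\tilde q)$, and those involving only $\xi$ are $O(|\alpha|\tilde q+q)$. Apply the chain rule and then average over the conditioned cells. For a small constant $c>0$, we obtain
$$|\partial_\alpha^i\partial_\xi^jE_o|\lesssim\tilde q^{\,i}q^j\qquad\text{for }|\alpha|\le c/\tilde q,\ \ |\xi|\le c/q,\ \ i+j\le d+1.\tag{8}$$
Consequently,
$$|\partial_\alpha^i\partial_\xi\Psi_{t,\mathbf z}(\alpha,0)|\lesssim(q+1/\eta)\,\tilde q^{\,i}\qquad\text{for }|\alpha|\le c/\tilde q,\ \ i\le d.\tag{9}$$

At $\alpha=0$, the function $E_o$ does not depend on $o$, so the $\omega_o$ sum out. Hence $\Phi(\xi):=\Psi_{t,\mathbf z}(0,\xi)$ satisfies
$$|\Phi^{(j)}(\xi)|\lesssim q^j\qquad\text{for }|\xi|\le c/q,\ \ j\le d+1.\tag{10}$$
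From now on $q$ is a sufficiently large constant times $Z/r_1$.

**Step 5: integrability.** The functions $Z^{d+\gamma}$ and $Z\tilde Z^{d-1}$ do not depend on $r_1$. We claim that, for each direction of $u_1$, both have bounded Lebesgue integrals over
$$\{(u_2,\dots,u_{D+1}):\ r_2,\dots,r_D\le r\le1\}.$$
In both, the exponent of $Y$ is less than $d$, being $(1-\gamma)(d+\gamma)$ or $d-\gamma$. The exponent of $1/\sin(u_1,u_2)$ is at most $\frac12$, so this factor is integrable over directions. Integrating over $u_2,\dots,u_D$ therefore gives $O(r^{d(D-1)})$. This absorbs the remaining power of $1/r$, since $d(D-1)\ge(d+1)(K+1)$, and proves the claim.

Integrating also over $u_1$ shows that $q$ is integrable and that
$$\int_{\rm far}(\eta q)^{d+\gamma}\lesssim\int_{14\eta}^\infty\Big(\frac\eta{r_1}\Big)^{d+\gamma}r_1^{d-1}dr_1\lesssim\eta^d,\qquad\int_{\rm near}\eta q\,\tilde Z^{d-1}\lesssim\int_0^{14\eta}\eta\,r_1^{d-2}dr_1\lesssim\eta^d.\tag{11}$$
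The integrals on the left are over $t$, $\mathbf z$ and the auxiliary points. This step uses $d\ge2$.

**Step 6: cancellation.** First use the trivial choice of $R$, for which $\tilde q$ depends only on $\eta$. For all sufficiently small $\alpha$ and all $|\xi|\le\eta$,
$$|\Psi_{t,\mathbf z}(\alpha,\xi)-\Psi_{t,\mathbf z}(\alpha,0)|\le C_\eta\,q|\xi|.$$
This follows from (8) when $|\xi|\le c/q$, and from the boundedness of $\Psi_{t,\mathbf z}$ otherwise. Since $q$ is integrable, we may differentiate under the integral at $\xi=0$. By (5),
$$\iint\partial_\xi\Psi_{t,\mathbf z}(\alpha,0)\,d\nu\,dt=0$$
on an interval around $\alpha=0$. By (9), we may also differentiate this identity in $\alpha$. Writing $c_i=\partial_\alpha^{i-1}\partial_\xi\Psi_{t,\mathbf z}(0,0)$, we get $\iint c_i\,d\nu\,dt=0$ for $1\le i\le d$. These identities are exact, so the size of $C_\eta$ plays no further role. It follows that
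$$\Psi(0,\eta)-\Psi(0,0)=\iint\mathcal E\,d\nu\,dt,\qquad\mathcal E=\Phi(\eta)-\Phi(0)-\sum_{i=1}^d\frac{\eta^i}{i!}c_i.$$

In a far configuration, $\chi_o(\mathbf z)=0$. Hence $\Psi_{t,\mathbf z}(\alpha,\xi)=\Phi(\alpha+\xi)$ near the origin, and $c_i=\Phi^{(i)}(0)$. If $\eta q\le c$, Taylor's theorem and (10) give $|\mathcal E|\lesssim(\eta q)^{d+1}$. Otherwise, bounding each term separately gives $|\mathcal E|\lesssim(\eta q)^d$. In both cases,
$$|\mathcal E|\lesssim(\eta q)^{d+\gamma}.$$

In a near configuration, $\eta q\gtrsim1$. The numbers $c_i$ do not depend on the choice of $R$, so we may apply (9) with the choice satisfying (7). This gives $\eta^i|c_i|\lesssim\eta q\,\tilde Z^{i-1}$, and hence
$$|\mathcal E|\lesssim\eta q\,\tilde Z^{d-1}.$$

By (11), $\Psi(0,0)-\Psi(0,\eta)\lesssim\eta^d$. $\square$

## Approximate Incentive Compatibility

Lemma 1 bounds the loss from a lie of size $\eta$ by using the incentive constraints for arbitrarily small lies. Those constraints cannot be dropped.

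**Proposition 3.** *In either type of format, consider the models in $\mathcal M_k(\Theta)$ whose likelihoods are $C^k$ with derivatives of orders $1,\dots,k$ bounded by $\Theta$. For every $\varepsilon\in(0,1]$ there is a two-agent mechanism in which every report with $|x-s|\ge\varepsilon$ loses $\gtrsim\varepsilon^{2+2d/k}$, and no report gains more than $O(\varepsilon^{2+2d/k})$. The constants may depend on $\Theta$.*

*Proof.* Let $r\le1$. For $x\in\Sigma$, take the cube of side $r$ with a corner at $x$ that extends toward the center of $\Sigma$, with a fixed rule for ties. Rescaling the reproducing kernel of polynomials on the unit cube gives a function $V_x$, supported on this cube, with $|V_x|\lesssim1$ and $\int V_xP=r^dP(x)$ for all $P$ of degree less than $k$. Pay agent $i$ the score
$$-\|\mathbf y_i-\varphi(x_j)\|^2-V_{x_i}(x_j)\,\|\mathbf y_i-\mathbf y_j\|^2,$$
rescaled to $[0,1]$ by an affine map independent of $r$.

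Let $p_s\ge2^{-d-1}$ be the density that type $s$ assigns to her peer's signal. The function $z\mapsto p_s(z)\|\mathbf y-f(z)\|^2$ has bounded $C^k$ norm. So, before rescaling, the loss of the report $(x,\mathbf y)$ is
$$\|\mathbf y-f(s)\|^2+r^dp_s(x)\|\mathbf y-f(x)\|^2+O(r^{d+k}).$$
The first two terms are nonnegative. If $|x-s|\ge\varepsilon$, one of the two distances is at least $\lambda\varepsilon/2$, so these terms sum to $\gtrsim r^d\varepsilon^2$. Taking $r$ to be a small constant times $\varepsilon^{2/k}$ proves both claims. $\square$

All models used in the proof of Theorem 2 satisfy the additional assumption of Proposition 3. For two agents, $d\ge3$ and $k>2d/(d-2)$, exact and approximate incentive compatibility are therefore separated by a power of $\varepsilon$ on the same class. For example, with $d=10$ and $k=20$, the best exact margin has order $\varepsilon^{10}$, while Proposition 3 attains $\varepsilon^3$.

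## Conclusion

For bi-Lipschitz predictions with $k$ bounded derivatives and likelihoods bounded below, the optimal margin of a one-round truth serum with bounded payments has order $\min\{\varepsilon^2,n^k\varepsilon^d\}$. We proved this for full posteriors under arbitrary common updating, and for moments and histograms under a Bayesian common prior. In these settings, the design of Radanovic and Faltings is optimal up to constants once its pairwise comparison is replaced by interpolation.

In one or two dimensions, not knowing the model costs only a constant factor. In higher dimensions, a fixed population pays a factor of order $\varepsilon^{2-d}$. Smoothness increases the value of additional agents but leaves this exponent unchanged.

Our results concern the honest equilibrium and do not compare it with other equilibria. Theorem 2 also leaves aside sequential mechanisms, parametric families of beliefs, and full posteriors reported by exactly Bayesian agents.
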